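# Sub-sampled Newton methods with loose inner tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract** Sub-sampled Newton-CG makes two approximations. It replaces the Hessian by a sample average with relative spectral error $\varepsilon$, and it stops the inner solver at a relative residual $\theta$. Either one alone leaves a local linear rate that does not depend on the condition number $\kappa$. We show that together they do not. The number of outer iterations per digit of accuracy is $\mathcal O(1+\varepsilon^2\theta^2\kappa)$, and this is attained once $\varepsilon^2\theta^2\kappa$ exceeds an absolute constant. For fixed $\varepsilon$ and $\theta$, however small, the method can therefore be as slow in $\kappa$ as gradient descent. The lower bound holds for quadratics under uniform sampling, on an open cone of initial points, and against adaptive tolerances in a fixed range. We also give a parameter-free stopping rule that restores a *problem-independent* rate, with tolerances of the largest possible order in $\kappa$.

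**Keywords** Inexact Newton methods · Sub-sampling · Conjugate gradient · Lower bounds

**Mathematics Subject Classification** 49M15 · 65F10 · 65K05 · 90C25

## 1 Introduction

We study the finite-sum problem

$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$

where each $f_i$ is convex and $F$ is strongly convex with condition number $\kappa$. For large $n$ and $p$, it is common to average the Hessians of a random sample of the $f_i$ and to solve the resulting Newton system roughly by conjugate gradients (CG). Roosta-Khorasani and Mahoney [13] proved that this method has a problem-independent local rate. Their theorem pays for ill-conditioning twice: the sample size is at least of order $\kappa^2$, and the residual tolerance is at most of order $\kappa^{-1/2}$.

Neither payment is needed when only one approximation is made. Take $F$ quadratic. With the exact Hessian and a relative residual $\theta$, the gradient norm contracts by $\theta$ at every step. With exact solves and a Hessian of relative spectral error $\varepsilon$, the objective gap contracts by $\varepsilon^2/(1-\varepsilon)^2$, and such a Hessian often needs a sample size unrelated to $\kappa$.

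It is natural to ask whether both payments can be dropped at once. *Does a Hessian that is accurate to one percent, inverted to a residual of one percent, give a problem-independent rate?* We show that it does not, and we determine the worst-case rate.

Sections 1.1–1.5 give the framework, earlier work, contributions, notation and assumptions. Section 2 collects facts about sampling and the inner solvers. Upper bounds are proved in Sect. 3.1 and lower bounds in Sect. 3.2, and their consequences for complexity are drawn in Sect. 3.3. Section 4 discusses what remains open.

### 1.1 Framework

Write $\mathbf g_k=\nabla F(\mathbf x^{(k)})$. We consider iterations $\mathbf x^{(k+1)}=\mathbf x^{(k)}+\mathbf p_k$, based on symmetric matrices $H_k$ with

$$(1-\varepsilon)\nabla^2F(\mathbf x^{(k)})\preceq H_k\preceq(1+\varepsilon)\nabla^2F(\mathbf x^{(k)}),\tag{2}$$

and on steps with

$$\|H_k\mathbf p_k+\mathbf g_k\|\le\theta_k\|\mathbf g_k\|,\tag{3a}$$

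$$\mathbf p_k^TH_k\mathbf p_k\le-\mathbf p_k^T\mathbf g_k.\tag{3b}$$

These are the inexactness conditions (15) of [13], with the second parameter there set to zero. The number $\theta_k$ is the *forcing term*. Both CG and the minimum residual method (MINRES) satisfy (3b) automatically. In all our results the unit step also passes the Armijo test with any parameter $\beta\le3/10$, so backtracking would not change the iterates.

---
**Algorithm 1** Sub-Sampled Newton with Relative Residual Test

1. **Input:** $\mathbf x^{(0)}$ and a sample size $|\mathscr S|$
2. **for** $k=0,1,2,\dots$ **do**
3. Draw $\mathscr S$ uniformly with replacement, and set $H_k=|\mathscr S|^{-1}\sum_{j\in\mathscr S}\nabla^2f_j(\mathbf x^{(k)})$
4. Choose $\theta_k\in(0,1/2]$
5. Run CG or MINRES on $H_k\mathbf p=-\mathbf g_k$ from zero, and let $\mathbf p_k$ be the first iterate satisfying (3a)
6. Set $\mathbf x^{(k+1)}=\mathbf x^{(k)}+\mathbf p_k$
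7. **end for**
---

We address three questions.

**(Q.1)** What is the worst-case rate in terms of $\varepsilon$, $\theta$ and $\kappa$?

**(Q.2)** How many additional samples compensate for a looser tolerance?

**(Q.3)** How small must adaptive forcing terms become for a problem-independent rate, and can they be chosen without knowing $\kappa$?

### 1.2 Related work

With exact Hessians, Dembo, Eisenstat and Steihaug [6] showed that a constant forcing term gives a local linear rate, in a weighted norm, that is arbitrarily close to that constant. Eisenstat and Walker [7] introduced the standard adaptive choices. For linear systems, inexact preconditioned iterations were analyzed by Golub and Overton [8].

For sub-sampled Hessians, the local guarantees we know make the sample size or the inner accuracy depend on the conditioning. Bollapragada, Byrd and Nocedal [4] prescribe a number of CG steps that grows with $\kappa$. Bellavia, Krejić and Krklec Jerinkić [2] allow constant forcing terms, but require a Hessian error below the smallest eigenvalue. Conditions of type (2) underlie sketching [11] and leverage score sampling [17]. Ye, Luo and Zhang [18] obtain $\kappa$-free rates from (2), with a residual tolerance that decays as a power of $\kappa$.

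The tolerance $\kappa^{-1/2}$ of [13] is described as restrictive in [10], and implementations use a residual test as a proxy for the theoretical conditions [3]. We know of no earlier lower bound showing that this tolerance is necessary.

Several classical ideas enter our proofs: the zigzag of steepest descent [1], its sensitivity to relaxation [12], the freedom of CG residual norms [9], and their relation to MINRES residuals [5]. Geometrically decreasing absolute errors, which we use in Algorithm 2, are a familiar device [14].

### 1.3 Contributions

Table 1 summarizes the results. The main ones are the lower bounds of Theorems 3 and 4. They concern Algorithm 1 itself, with CG as the solver and fresh unbiased samples at every iteration. Together with Theorem 1, they answer (Q.1) up to an absolute constant. They answer (Q.2) up to a logarithm for sums whose component Hessians are comparable. Theorems 2 and 5 answer (Q.3) for fixed $\varepsilon$.

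**Table 1** Asymptotic number of outer iterations per digit of accuracy. Here $C$ is an absolute constant. Each lower bound applies once the displayed quantity is large enough.

| Forcing terms | Solver | Bound | Theorem |
|---|---|---|---|
| at most $\theta$ | any satisfying (3) | $\mathcal O(1+\varepsilon^2\theta^2\kappa)$ | 1 |
| Algorithm 2, all $\Omega(1/(1+\varepsilon\sqrt\kappa))$ | any satisfying (3) | $\mathcal O(1)$ | 2 |
| any in $[\theta,\Lambda\theta]$ | CG | $\Omega(\Lambda^{-C}\varepsilon^2\theta^2\kappa)$ | 3 |
| any in $[\theta,\Lambda\theta]$ | CG | $\Omega(\Lambda^{-C}\theta^2\kappa/\lvert\mathscr S\rvert)$ | 4 |
| any in $[\theta,1/2]$, $\varepsilon$ fixed | CG, MINRES | $\Omega(\ln(\theta\sqrt\kappa))$ | 5 |

### 1.4 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf v\|_A^2=\mathbf v^TA\mathbf v$. The minimizer of (1) is $\mathbf x^\star$, and $\Delta_k=F(\mathbf x^{(k)})-F(\mathbf x^\star)$. For a polynomial $P$, we write $\|P\|_\infty=\max_{[0,1]}|P|$. Arithmetic is exact throughout.

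### 1.5 Assumptions

Each $f_i$ is convex and twice differentiable, and for all $\mathbf x,\mathbf y$,

$$\gamma I\preceq\nabla^2F(\mathbf x)\preceq KI,\qquad\|\nabla^2F(\mathbf x)-\nabla^2F(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|,\tag{4}$$

with $\gamma>0$. We set $\kappa=K/\gamma$. Sample sizes are stated in terms of a constant $\mu$ such that

$$\nabla^2f_i(\mathbf x)\preceq\mu\nabla^2F(\mathbf x)\quad\text{for all }i\text{ and }\mathbf x.\tag{5}$$

One can always take $\mu=\kappa_1=\sup_{i,\mathbf x}\|\nabla^2f_i(\mathbf x)\|/\gamma$, the quantity used in [13]. However, $\mu$ may stay bounded as $\kappa\to\infty$.

## 2 Sub-sampling and inner iterations

### 2.1 Sub-sampling the Hessian

The following is the matrix Chernoff bound [15, Theorem 1.1], applied to the matrices $[\nabla^2F]^{-1/2}\nabla^2f_j[\nabla^2F]^{-1/2}$.

**Lemma 1** (Spectral approximation) *Let $0<\varepsilon,\delta<1$. If $|\mathscr S|\ge3\mu\varepsilon^{-2}\ln(2p/\delta)$, then, given $\mathbf x^{(k)}$, condition (2) holds with probability at least $1-\delta$.*

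### 2.2 Inner iterations

Let $H\succ0$. The $j$th CG iterate for $H\mathbf p=-\mathbf g$ lies in the Krylov space $\{P(H)\mathbf g:\deg P<j\}$. Its residual $\mathbf r_j=\mathbf g+H\mathbf p$ is orthogonal to that space. The $j$th MINRES iterate has squared residual norm

$$m_j=\min\{\|Q(H)\mathbf g\|^2:\deg Q\le j,\ Q(0)=1\}.$$

The next two lemmas are classical, and we include their short proofs.

**Lemma 2** (CG and MINRES) *If $\mathbf r_0,\dots,\mathbf r_j\ne0$, then $1/m_j=\sum_{i\le j}\|\mathbf r_i\|^{-2}$. All iterates of both methods satisfy (3b).*

*Proof* The vectors $\mathbf r_0,\dots,\mathbf r_j$ are orthogonal. By dimension, their affine hull is the set of all $Q(H)\mathbf g$ above. Its point of least norm has weights proportional to $\|\mathbf r_i\|^{-2}$, which gives the formula. CG iterates satisfy (3b) with equality. MINRES iterates are convex combinations of CG iterates, and (3b) defines a convex set. □

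**Lemma 3** (Chebyshev nodes) *Let $M\ge2$ and $\nu_i=\sin^2\big(\pi(i-1)/(2M+1)\big)$ for $i=2,\dots,M+1$. For $0\le j\le M$,*

$$\min\Big\{2+4\sum_{i=2}^{M+1}P(\nu_i)^2:\ \deg P\le j,\ P(0)=1\Big\}=\frac{2(2M+1)}{2j+1}.\tag{6}$$

*Every $P$ of degree at most $M$ satisfies*

$$\|P\|_\infty\le\sqrt{2M+1}\,\max\{|P(0)|,\max_i|P(\nu_i)|\},\qquad\|P'\|_\infty\le2M^2\|P\|_\infty.\tag{7}$$

*The points $0,\nu_2,\dots,\nu_{M+1},1$ are at least $(2M+1)^{-2}$ apart.*

*Proof* Polynomials of degree at most $j$ correspond bijectively to expansions $P(\sin^2\phi)=\sum_{|l|\le j}c_le^{2\mathrm il\phi}$ with real $c_l=c_{-l}$. The discrete Parseval identity gives

$$P(0)^2+2\sum_iP(\nu_i)^2=(2M+1)\sum_lc_l^2.$$

Since $P(0)=\sum_lc_l$ and $\|P\|_\infty\le\sum_l|c_l|$, the Cauchy–Schwarz inequality gives (6) and the first part of (7). The second part is Markov's inequality. The spacing follows from $\sin^2\phi-\sin^2\psi=\sin(\phi+\psi)\sin(\phi-\psi)$. □

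## 3 Convergence results

### 3.1 Upper bounds

The residual is small in the Euclidean norm, while the Hessian error is small in the energy norm. We therefore follow the iterates in both norms. We assume that

$$100L^2\Delta_0\le\varepsilon^2\gamma^3,\tag{8}$$

which is no restriction when $F$ is quadratic.

**Lemma 4** (Structural Lemma A) *Let $\varepsilon\le1/6$, and let (4) and (8) hold. Suppose that (2) and (3) hold at iterations $0,\dots,k$. Put $A_k=\nabla^2F(\mathbf x^{(k)})$, $d_k=\|\mathbf p_k\|_{A_k}$ and $\tau_k=\theta_k\|\mathbf g_k\|$. Then*

$$d_k\le3\sqrt{\Delta_k},\qquad\Delta_k-\Delta_{k+1}\ge-\tfrac3{10}\mathbf p_k^T\mathbf g_k\ge\tfrac14d_k^2,\tag{9a}$$

$$\|\mathbf g_{k+1}\|\le\tau_k+2\varepsilon\sqrt K\,d_k,\qquad\sqrt{\Delta_{k+1}}\le\tau_k/\sqrt\gamma+2\varepsilon d_k.\tag{9b}$$

*Proof* By induction we may assume $\Delta_k\le\Delta_0$. Let $\mathscr B$ be the ball of radius $\varepsilon\gamma/(2L)$ about $\mathbf x^\star$, with $\mathscr B=\mathbb R^p$ if $L=0$. It contains $\mathbf x^{(k)}$, because $\|\mathbf x^{(k)}-\mathbf x^\star\|^2\le2\Delta_k/\gamma$. On $\mathscr B$, every Hessian of $F$ lies between $(1-\varepsilon)A_k$ and $(1+\varepsilon)A_k$. By (2) and (3b),

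$$(1-\varepsilon)d_k\le\|\mathbf g_k\|_{A_k^{-1}}\le(1+\varepsilon)\|\mathbf x^{(k)}-\mathbf x^\star\|_{A_k}\le(1+\varepsilon)\sqrt{2\Delta_k/(1-\varepsilon)}.$$

Hence $d_k\le3\sqrt{\Delta_k}$ and $\|\mathbf x^{(k+1)}-\mathbf x^\star\|\le5\sqrt{\Delta_k/\gamma}$, so $\mathbf x^{(k+1)}\in\mathscr B$. Taylor's theorem gives $\Delta_k-\Delta_{k+1}\ge-\mathbf p_k^T\mathbf g_k-\frac7{12}d_k^2$. Since $-\mathbf p_k^T\mathbf g_k\ge\frac56d_k^2$, (9a) follows.

Let $\bar A$ be the mean Hessian along the step. Then $\mathbf g_{k+1}=(\mathbf g_k+H_k\mathbf p_k)+(\bar A-H_k)\mathbf p_k$. The first term has Euclidean norm at most $\tau_k$, and the second has $A_k^{-1}$-norm at most $2\varepsilon d_k$. Strong convexity on $\mathscr B$ gives $\Delta_{k+1}\le\|\mathbf g_{k+1}\|_{A_k^{-1}}^2$, and (9b) follows. □

**Theorem 1** (R-linear convergence of Algorithm 1) *Let $\varepsilon\le1/6$ and $0<\theta\le1/2$, and let (4) and (8) hold. If (2) and (3) hold with $\theta_j\le\theta$ at all iterations $j<k$, then*

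$$\Delta_k\le\frac1{\varepsilon^2}\Big(1-\frac1{258(1+\varepsilon^2\theta^2\kappa)}\Big)^k\Delta_0.$$

*For Algorithm 1 with the sample size of Lemma 1 and such forcing terms, this holds with probability at least $(1-\delta)^k$.*

*Proof* Put $B=1+\varepsilon^2\theta^2\kappa$, $\xi=\theta^2/(64\gamma B)$ and $\Phi_j=\Delta_j+\xi\|\mathbf g_j\|^2$. Since $8\varepsilon^2K\xi\le1/8$, the first part of (9b) gives

$$\xi\|\mathbf g_{j+1}\|^2\le\tfrac12\xi\|\mathbf g_j\|^2+\tfrac18d_j^2=:D_j.$$

With (9a), this yields $\Phi_j-\Phi_{j+1}\ge D_j$. The second part of (9b) gives

$$\Delta_{j+1}\le2\theta^2\|\mathbf g_j\|^2/\gamma+8\varepsilon^2d_j^2\le256BD_j.$$

Therefore $\Phi_{j+1}\le257B(\Phi_j-\Phi_{j+1})$, and so $\Phi_{j+1}\le(1-1/(258B))\Phi_j$. Finally, $\Phi_0\le(1+2K\xi)\Delta_0\le\varepsilon^{-2}\Delta_0$. □

The term $\varepsilon^2\theta^2\kappa$ arises because the Hessian error can increase the gradient norm even as $F$ decreases. The test (3a) then accepts a larger residual at the next iteration. Algorithm 2 prevents this.

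---
**Algorithm 2** Sub-Sampled Newton with Monotone Residual Test

Run Algorithm 1 with $\tau_{-1}=\infty$, and in Step 4 set
$$\tau_k=\tfrac12\min\{\|\mathbf g_k\|,\tau_{k-1}\},\qquad\theta_k=\tau_k/\|\mathbf g_k\|.$$

---

**Theorem 2** (Problem-independent rate of Algorithm 2) *Let $\varepsilon\le1/24$, let (4) and (8) hold, and let (2) hold at all iterations before the $k$th. Then*

$$\Delta_k\le8\kappa\,4^{-k}\Delta_0\qquad\text{and}\qquad\theta_k\ge\frac1{2+48\varepsilon\sqrt\kappa}.$$

*Proof* We show by induction that $\sqrt{\gamma\Delta_k}\le4\tau_k$. If $\tau_k=\|\mathbf g_k\|/2$, this follows from strong convexity, and $\theta_k=1/2$. Otherwise $\tau_k=\tau_{k-1}/2$, and Lemma 4 gives

$$\sqrt{\gamma\Delta_k}\le(1+24\varepsilon)\tau_{k-1}\le4\tau_k,\qquad\|\mathbf g_k\|\le(1+24\varepsilon\sqrt\kappa)\tau_{k-1}.$$

This completes the induction and bounds $\theta_k$. The rate follows from $\tau_k\le2^{-k-1}\|\mathbf g_0\|$ and $\|\mathbf g_0\|^2\le2K\Delta_0$. □

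The rule uses neither $\kappa$ nor $\varepsilon$. Its forcing terms nevertheless stay, up to a constant, at or above the level where the bound of Theorem 1 becomes problem-independent.

### 3.2 Lower bounds

We first describe the mechanism informally. The Hessian has a tiny eigenvalue $\gamma$, the eigenvalue $1$, and several large eigenvalues. The large ones carry most of the gradient norm and so keep the residual test loose. CG removes their components, takes in effect one steepest descent step on the two small eigenvalues, and stops. The sampling error then turns that step into new gradient components at the large eigenvalues.

Two further features make the cycle robust. The large eigenvalues are placed so that no earlier CG iterate passes the test. The sampling error also slightly over-relaxes the steepest descent step, which makes the zigzag stable.

#### 3.2.1 The construction

Fix $0<\varepsilon\le1/6$, $\theta>0$ and $\Lambda\ge1$ with $\Lambda\theta\le1/2$. Put $M=\lceil2\Lambda^2\rceil$ and $N=M+2$.

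In Sects. 3.2.1 and 3.2.2, $O(t)$ denotes a scalar or vector of norm at most $M^Ct$, with $C$ an absolute constant. We set

$$\omega=M^{-C_0},\qquad\eta=\varepsilon^2\omega^3.$$

Finitely many exponents $C$ occur, and none depends on $C_0$. We fix the absolute constant $C_0$ sufficiently large in terms of them.

For $2\le i<N$, let $b_i=1$ and take $\nu_i$ from Lemma 3. Let

$$b_N=(\theta^{-2}-M-\tfrac12)^{1/2},\qquad\nu_N=b_N^2/\omega.$$

Since $M+\frac12\le\frac72\Lambda^2\le\frac78\theta^{-2}$, we have $\frac12\le b_N^2\le\theta^{-2}$. Note that $b_N$ need not be $O(1)$. Let $\sigma=\sum_{i=2}^Nb_i^2/\nu_i$, so that $1\le\sigma=O(1)$. Define

$$a_i=\sigma\nu_i/\eta\quad(2\le i\le N),\qquad\gamma=a_N/\kappa,\qquad\zeta=\sum_{i=2}^N1/a_i.$$

Then

$$\sum_{i=2}^N\frac{b_i^2}{a_i}=\eta,\qquad\zeta\le2\eta,\qquad\gamma\le\frac{\sigma}{\omega^4\varepsilon^2\theta^2\kappa},\qquad\frac{a_l}{|a_i-a_l|}=O(1)\quad(i\ne l).\tag{10}$$

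For $q\ge1$, there is a linear map $\Gamma$ from $\mathbb R^q$ to the symmetric matrices of order $2^q$ such that

$$\Gamma(\mathbf c)\Gamma(\mathbf c')+\Gamma(\mathbf c')\Gamma(\mathbf c)=2(\mathbf c^T\mathbf c')I.\tag{11}$$

The standard Jordan–Wigner choice is $\Gamma(\mathbf e_j)=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(q-j)}$, where $Z=\operatorname{diag}(1,-1)$ and $X$ is the $2\times2$ swap matrix.

Split $\mathbb R^p$, with $p=1+N2^q$, into a scalar block $0$ and blocks $1,\dots,N$ of size $2^q$. Let

$$A=\operatorname{diag}(\gamma,I,a_2I,\dots,a_NI),\qquad F(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x.$$

For $\gamma\le1$, the condition number of $A$ is $\kappa$. Let $E(\mathbf c)$ have $b_i\Gamma(\mathbf c)$ in the block positions $(1,i)$ and $(i,1)$ for $2\le i\le N$, and zeros elsewhere. Put $H(\mathbf c)=A+E(\mathbf c)$. By (10) and (11),

$$\|A^{-1/2}E(\mathbf c)A^{-1/2}\|=\sqrt\eta\,\|\mathbf c\|.\tag{12}$$

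Finally, let $\mathscr T(\mathbf c)$ consist of the nonzero multiples of the vectors $(1,\mathbf y,\mathbf z_2,\dots,\mathbf z_N)$ that satisfy

$$\big|\ln\|\mathbf y\|-\eta-\zeta/2\big|\le\omega,\tag{13a}$$

$$\big\|\mathbf z_i+b_i(1+\|\mathbf y\|^{-2})\Gamma(\mathbf c)\mathbf y\big\|\le\omega^2b_i\qquad(2\le i\le N).\tag{13b}$$

This is a cone with nonempty interior. The next lemma shows that these cones trap the gradient.

**Lemma 5** (Structural Lemma B) *Suppose $\gamma\le\omega^3$. Let $\mathbf c$ and $\mathbf c_-$ have norms within $\omega^3$ of $1$, and let $\chi=\mathbf c^T\mathbf c_-\ge-1/4$. Let $\mathbf g=\nabla F(\mathbf x)\in\mathscr T(\mathbf c_-)$, and let $\mathbf p$ be the first CG iterate for $H(\mathbf c)\mathbf p=-\mathbf g$ that passes (3a) with a given forcing term in $[\theta,\Lambda\theta]$. Then $\mathbf p$ is the $N$th iterate, and*

$$\nabla F(\mathbf x+\mathbf p)\in\mathscr T(\mathbf c),\qquad F(\mathbf x+\mathbf p)=(1+O(\gamma))F(\mathbf x).$$

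*Proof* By homogeneity, take $\mathbf g=(1,\mathbf y,\mathbf z_2,\dots,\mathbf z_N)$, and put $s=\|\mathbf y\|^2$. By (13), $s=1+O(\omega)$ and $\|\mathbf z_i\|=2b_i(1+O(\omega))$. The choice of $b_N$ gives $\|\mathbf g\|^2=4\theta^{-2}(1+O(\omega))$. The right-hand side $\tau$ of (3a) therefore satisfies

$$4-O(\omega)\le\tau^2\le2M+O(\omega).\tag{14}$$

*Step 1: spectral decomposition.* The matrix $U=\Gamma(\mathbf c)/\|\mathbf c\|$ is symmetric and orthogonal. Conjugation by $\operatorname{diag}(1,I,U,\dots,U)$ turns $H(\mathbf c)$ into $\gamma\oplus(\widehat H\otimes I)$. Here $\widehat H$ is $N\times N$, with diagonal $(1,a_2,\dots,a_N)$ and entries $\|\mathbf c\|b_i$ at $(1,i)$ and $(i,1)$. It is positive definite by (12). Denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$, and put $\lambda_0=\gamma$.

We have $\lambda_1\le1$, and interlacing gives $\lambda_i\ge a_i$ for $i\ge2$. The eigenvalue equation and the trace of $\widehat H$ then give

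$$\lambda_1=1-\sum_{i\ge2}\frac{\|\mathbf c\|^2b_i^2}{a_i-\lambda_1}=1-\eta+O(\eta\omega^3),\qquad0\le\lambda_i-a_i\le2\eta\quad(i\ge2).\tag{15}$$

In particular, $\lambda_0,\dots,\lambda_N$ are distinct.

Let $(V_{i1},\dots,V_{iN})$ be a unit eigenvector for $\lambda_i$, with $V_{ii}\ge0$. It satisfies $(\lambda_i-a_l)V_{il}=\|\mathbf c\|b_lV_{i1}$ for $l\ge2$. For distinct $i,l\ge2$, these equations together with (10) and (15) give

$$V_{1l}=-\frac{\|\mathbf c\|b_l}{a_l}(1+O(\eta)),\qquad V_{i1}=O\Big(\frac\eta{b_i}\Big),\qquad V_{il}=O\Big(\frac{\eta^2}{b_ib_l}\Big),\tag{16}$$

and all diagonal entries of $V$ are $1+O(\eta^2)$.

The component of $\mathbf g$ at $\lambda_i$, for $i\ge1$, has coordinates $\mathbf h_i=V_{i1}\mathbf y+\sum_{l\ge2}V_{il}U\mathbf z_l$. Put $w_0=1$ and $w_i=\|\mathbf h_i\|^2$. From (10), (13b) and (16),

$$\mathbf h_1=\mathbf y+\eta(1+1/s)\Gamma(\mathbf c)\Gamma(\mathbf c_-)\mathbf y+O(\eta\omega^2),\tag{17}$$

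$$w_1=1+O(\omega),\qquad w_i=4b_i^2(1+O(\omega))\quad(i\ge2).\tag{18}$$

*Step 2: the first $N-1$ iterates fail the test.* Rescale the eigenvalues to $t_i=\eta\lambda_i/\sigma$. Then $t_0,t_1\in(0,\eta]$ and $t_N\ge1/(2\omega)$. For $2\le i<N$, we have $t_i=\nu_i+O(\eta)\in[0,1]$. The quantity $m_j$ of Sect. 2.2 is the minimum of $\sum_iw_iQ(t_i)^2$ over $\deg Q\le j$ and $Q(0)=1$. We claim that

$$m_{j+1}=\frac{2(2M+1)}{2j+1}+O(\omega)\qquad(0\le j\le M).\tag{19}$$

For the upper bound, take $Q(t)=(1-t/t_N)P(t)$ with $P$ optimal in (6), and use (7) and (18).

For the lower bound, let $Q$ attain $m_{j+1}$. Since $m_{j+1}=O(1)$ and every $w_i\ge1/2$, all values $Q(t_i)$ are $O(1)$. Define $P$ by

$$Q(t)-Q(t_N)\,t/t_N=(1-t/t_N)P(t).$$

Then $\deg P\le j$, $P(0)=1$, and $P(t_i)=Q(t_i)+O(\omega)$ for $i<N$. By (7), $\|P\|_\infty\le O(1)+O(\eta)\|P\|_\infty$, so $\|P\|_\infty$ and $\|P'\|_\infty$ are $O(1)$. It follows that $m_{j+1}\ge2+4\sum_{i=2}^{N-1}P(\nu_i)^2-O(\omega)$. Now (6) gives (19).

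By Lemma 2 and (19), for $1\le j\le N-1$,

$$\|\mathbf r_j\|^{-2}=\frac1{m_j}-\frac1{m_{j-1}}\le\frac1{2M+1}+O(\omega),$$

where for $j=1$ we drop the term $1/m_0$. Hence $\|\mathbf r_j\|^2\ge2M+1-O(\omega)>\tau^2$, by (14).

*Step 3: the $N$th iterate passes the test.* Write $\mathbf r_N=R(H(\mathbf c))\mathbf g$, where $\deg R\le N$ and $R(0)=1$, and put $\rho=R(\gamma)$. Orthogonality means that $\sum_lw_lR(\lambda_l)P(\lambda_l)=0$ whenever $\deg P<N$. Taking $P(t)=\prod_{l\ne0,i}(\lambda_l-t)$ gives

$$R(\lambda_i)=-\frac{\rho\,\Pi_i}{w_i},\qquad\Pi_i=\prod_{l\ne0,i}\frac{\lambda_l-\gamma}{\lambda_l-\lambda_i}\qquad(1\le i\le N).\tag{20}$$

By (15), $\Pi_1=1+\zeta+O(\eta\omega^3)$.

For $i\ge2$, the factor of $\Pi_i$ with $l=1$ is $O(1/a_i)$. We check that the product of the other factors is $O(1)$. If $i=N$, each has modulus at most $1$. If $i<N$, the factor with $l=N$ is at most $2$, and the rest multiply to $(1+O(\eta))\ell_i(0)$. Here $\ell_i$ is the Lagrange basis polynomial at $\nu_i$ for the nodes $\nu_2,\dots,\nu_{N-1}$. Applying (6) with $j=M-1$ to $\ell_i/\ell_i(0)$ gives $\ell_i(0)^2\le2M-1$. Thus $\Pi_i=O(1/a_i)$ for $i\ge2$.

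To find $\rho$, interpolate $R$ at $\lambda_0,\dots,\lambda_N$ and evaluate at zero:

$$1=\sum_{i=0}^NR(\lambda_i)\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.$$

The product is $1+O(\gamma)$ for $i=0$, and $O(\gamma)\Pi_i$ for $i\ge1$. By (20), the sum is $\rho(1+O(\gamma))$. Consequently

$$\rho=1+O(\gamma),\qquad R(\lambda_i)=O(\eta/b_i^4)\quad(i\ge2).\tag{21}$$

So $\|\mathbf r_N\|^2=\sum_iw_iR(\lambda_i)^2=2+O(\omega)<\tau^2$, and CG stops at step $N$.

*Step 4: the new gradient.* Since $\mathbf p=H(\mathbf c)^{-1}(\mathbf r_N-\mathbf g)$, block $1$ of $\mathbf p$ is

$$\mathbf v=\sum_{i\ge1}V_{i1}\frac{R(\lambda_i)-1}{\lambda_i}\mathbf h_i=-(1+\eta)\Big(1+\frac{\rho(1+\zeta)}{w_1}\Big)\mathbf h_1+O(\eta\omega^3).\tag{22}$$

Here the terms with $i\ge2$ are $O(\eta^2)$, by (16), (18) and (21).

The new gradient is $\mathbf g+A\mathbf p=\mathbf r_N-E(\mathbf c)\mathbf p$. Its block $0$ is $\rho$, so we write it as $\rho\,(1,\mathbf y^+,\mathbf z_2^+,\dots,\mathbf z_N^+)$. By (16) and (21), blocks $2,\dots,N$ of $\mathbf r_N$ are $O(\eta)$. Hence

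$$\rho\,\mathbf y^+=\mathbf y+\mathbf v,\qquad\rho\,\mathbf z_i^+=-b_i\Gamma(\mathbf c)\mathbf v+O(\eta).\tag{23}$$

Because $\mathbf y-(1+\eta)\mathbf h_1=O(\eta)$ and $\rho=1+O(\omega^3)$, equations (22) and (23) give

$$\mathbf y^+=-(1+\eta+\zeta)\frac{\mathbf h_1}{w_1}+\mathbf y-(1+\eta)\mathbf h_1+O(\eta\omega^3).\tag{24}$$

In particular, $\mathbf y^+=-\mathbf y/s+O(\eta)$. Therefore

$$(1+\|\mathbf y^+\|^{-2})\mathbf y^+=-(1+1/s)\mathbf y+O(\eta)=\mathbf v+O(\omega^3).$$

By (23), the left-hand side of (13b) for the new gradient is $O(\omega^3b_i)$, which is at most $\omega^2b_i$.

*Step 5: stability of the zigzag.* It remains to verify (13a). By (11) and (17), up to errors $O(\eta\omega^2)$,

$$\mathbf y^T\mathbf h_1=s+\eta\chi(1+s),\qquad w_1=s+2\eta\chi(1+s).$$

The angle between $\mathbf y$ and $-\mathbf y^+$ is $O(\eta)$, so $\|\mathbf y\|\|\mathbf y^+\|=-\mathbf y^T\mathbf y^++O(\eta^2)$. Substituting (24) gives

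$$\|\mathbf y\|\|\mathbf y^+\|=1+\zeta+\eta(1+s)+\eta\chi(s-1/s)+O(\eta\omega^2).$$

Let $u=\ln\|\mathbf y\|-\eta-\zeta/2$, and define $u^+$ in the same way from $\mathbf y^+$. Then $s^{\pm1}=1\pm2u+O(\omega^2)$, and taking logarithms gives

$$u^+=-\big(1-\eta(2+4\chi)\big)u+O(\eta\omega^2).$$

Since $1\le2+4\chi\le10$, we obtain $|u^+|\le(1-\eta)\omega+O(\eta\omega^2)\le\omega$. The new gradient therefore lies in $\mathscr T(\mathbf c)$.

Finally, $2F(\mathbf x)=\mathbf g^TA^{-1}\mathbf g=1/\gamma+O(1)$, and likewise $2F(\mathbf x+\mathbf p)=\rho^2(1/\gamma+O(1))$. The last claim follows from (21). □

#### 3.2.2 Slow convergence under uniform sampling

We now realize the matrices $H(\mathbf c)$ as sub-sampled Hessians. In both theorems, the forcing terms may depend in any way on the problem, the samples and the iterates.

**Theorem 3** (Lower bound for Algorithm 1: Hessian accuracy) *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/6$, $\Lambda\ge1$, $0<\Lambda\theta\le1/2$ and $\varepsilon^2\theta^2\kappa\ge(2\Lambda)^C$. Then there is a quadratic problem (1) with condition number $\kappa$, $n=5$ and $p=16\lceil2\Lambda^2\rceil+33$, in which every component Hessian satisfies (2). There is also a nonempty open cone of initial points from which Algorithm 1, with CG, $|\mathscr S|=1$ and any $\theta_k\in[\theta,\Lambda\theta]$, satisfies*

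$$\Delta_{k+1}\ge\Big(1-\frac{(2\Lambda)^C}{\varepsilon^2\theta^2\kappa}\Big)\Delta_k$$

*for every $k\ge0$ and every outcome of the sampling.*

*Proof* Take $q=4$, and let $\mathbf c_1,\dots,\mathbf c_5$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^4$. Their inner products are $1$ or $-1/4$. The functions $f_i(\mathbf x)=\frac12\mathbf x^TH(\mathbf c_i)\mathbf x$ have mean $F$, and their Hessians satisfy (2) by (12).

Since $M\le(2\Lambda)^2$, (10) shows that $\gamma\le\omega^3$ when $C$ is large. It also shows that the term $O(\gamma)$ in Lemma 5 is at most $(2\Lambda)^C/(\varepsilon^2\theta^2\kappa)$. Take $\mathbf g_0$ in the interior of $\mathscr T(\mathbf c_1)$, and apply Lemma 5 repeatedly. □

For a constant forcing term, the example has $65$ variables, each outer iteration takes four CG steps, and the number of iterations per digit matches Theorem 1 up to an absolute constant. The cone contains points arbitrarily close to $\mathbf x^\star$, and the slowdown never ends. Since the same index may be drawn every time, the theorem also covers a fixed approximate Hessian.

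With $\Lambda=1/(2\theta)$, Theorem 3 shows that *every* rule with forcing terms in $[\theta,1/2]$ can need $\Omega(\varepsilon^2\theta^{C+2}\kappa)$ iterations per digit.

**Theorem 4** (Lower bound for Algorithm 1: sample size) *There is an absolute constant $C$ with the following property. Let $|\mathscr S|\ge1$, $T\ge1$, $0<\delta<1$, $\Lambda\ge1$, $0<\Lambda\theta\le1/2$ and $\theta^2\kappa\ge(2\Lambda)^C|\mathscr S|$. Then there is a quadratic problem (1) with condition number $\kappa$ such that*

$$\tfrac56\nabla^2F\preceq\nabla^2f_i\preceq\tfrac76\nabla^2F\quad\text{for all }i,\qquad\ln(np)\le(2\Lambda)^C\ln(3T/\delta).$$

*From a nonempty open cone of initial points, with probability at least $1-\delta$, Algorithm 1 with CG and any $\theta_k\in[\theta,\Lambda\theta]$ satisfies*

$$\Delta_{k+1}\ge\Big(1-\frac{(2\Lambda)^C|\mathscr S|}{\theta^2\kappa}\Big)\Delta_k\qquad(0\le k<T).$$

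*Proof* Use the construction with $\varepsilon=1/(6\sqrt{|\mathscr S|})$. Index the components by $\mathbf s\in\{\pm1\}^q$, and give component $\mathbf s$ the Hessian $H(\sqrt{|\mathscr S|/q}\;\mathbf s)$. These Hessians have mean $A$, and the stated bounds on them follow from (12).

By linearity, $H_k=H(\mathbf c^{(k)})$ for independent random vectors $\mathbf c^{(k)}$. The coordinates of $\sqrt q\,\mathbf c^{(k)}$ are independent normalized sums of random signs. They have mean zero, variance one and moment generating function at most $e^{t^2/2}$. Concentration of the norm [16, Theorem 3.1.1] gives an absolute constant $c>0$ with

$$\Pr\big(\big|\|\mathbf c^{(k)}\|-1\big|>\omega^3\big)\le2e^{-cq\omega^6}.$$

Let $\mathbf c^{(-1)}$ be a fixed unit vector. Given $\mathbf c^{(k-1)}$ of norm at most $2$, Hoeffding's inequality bounds the probability of $(\mathbf c^{(k)})^T\mathbf c^{(k-1)}<-1/4$ by $e^{-q/128}$.

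Choose $q$ to be a sufficiently large absolute multiple of $\omega^{-6}\ln(3T/\delta)$, rounded up. With probability at least $1-\delta$, all $T$ consecutive pairs then meet the hypotheses of Lemma 5. Take $\mathbf g_0$ in the interior of $\mathscr T(\mathbf c^{(-1)})$, and conclude as in Theorem 3. □

#### 3.2.3 Arbitrary forcing terms and MINRES

Theorem 3 loses a power of $\Lambda$, and it concerns only CG. A weaker slowdown occurs at the same threshold $\kappa^{-1/2}$ for every forcing rule and for both solvers.

**Theorem 5** (Necessity of the square root) *For each $0<\varepsilon\le1/6$ there is $C_\varepsilon$ with the following property. If $\theta\le1/2$ and $\theta\sqrt\kappa\ge C_\varepsilon$, there is a quadratic problem (1) with $n=p=2$ and condition number $\kappa$, whose component Hessians satisfy (2). From a suitable initial point, Algorithm 1 with $|\mathscr S|=1$, either solver and any $\theta_k\in[\theta,1/2]$ satisfies*

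$$\Delta_k\ge\tfrac12\exp\Big(-\frac{C_\varepsilon k}{\ln(\theta\sqrt\kappa)}\Big)\Delta_0$$

*for every $k$ and every outcome of the sampling.*

*Proof* Implied constants in this proof depend only on $\varepsilon$. Let $A=\operatorname{diag}(1,\kappa)$ and $\mathbf e=(1,\sqrt\kappa)^T$. The component Hessians are $H=A+a\mathbf e\mathbf e^T$, with $a=\pm\varepsilon/2$. For a gradient $\mathbf g=(g_1,g_2)^T$, put $Y=|g_2/g_1|$, and start with $Y=\sqrt\kappa$. When analyzing one iteration, we scale so that $g_1=1$.

Each solver either accepts its first iterate $-\alpha\mathbf g$ or solves exactly. Here $\alpha=\|\mathbf g\|^2/\mathbf g^TH\mathbf g$ for CG, and $\alpha=\mathbf g^TH\mathbf g/\|H\mathbf g\|^2$ for MINRES. Call an iteration *short* if $Y\ge1$ and the first iterate is accepted. Call it *long* otherwise.

*Short iterations.* For $Y\ge1$, the quantity $(1+a)\kappa\alpha$ equals $1+Y^{-2}+O(\kappa^{-1/2})$ for CG and $1+O(\kappa^{-1/2})$ for MINRES. The first relative residual is $O(1/Y+\kappa^{-1/2})$. Every short iteration has $g_1^+=1-O(1/\kappa)$ and $g_2^+=(1-\kappa\alpha)g_2$.

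Put $Y_0=C_1/\theta$ with $C_1$ large, and take $C_\varepsilon$ large compared with $C_1$. Then $Y\ge Y_0$ forces a short iteration with $Y^+\ge\varepsilon Y/4$. For MINRES, this last bound holds at every short iteration.

*Long iterations.* We claim that these have $|g_1^+|\ge\varepsilon/8$ and $Y^+\ge\sqrt\kappa/2$. An exact solve occurs only when $Y<Y_0\le\sqrt\kappa/2$, and it gives

$$\mathbf g^+=\frac a{1+2a}\Big(1+\frac{g_2}{\sqrt\kappa}\Big)\mathbf e.$$

The claim follows in this case.

Otherwise $Y<1$ and the first iterate is accepted. The angle between $\mathbf g$ and $H\mathbf g$ is then at most $30^\circ$, so $|(H\mathbf g)_2|\le4|(H\mathbf g)_1|$. This forces

$$g_2=-\frac a{(1+a)\sqrt\kappa}+O(1/\kappa).$$

For MINRES this cannot happen, because by induction $Y\ge\varepsilon/4$ at all iterations. For CG it gives $\alpha=(1+a)/(1+2a)+O(\kappa^{-1/2})$. Both $g_1^+$ and $g_2^+/\sqrt\kappa$ then equal $a/(1+2a)+O(\kappa^{-1/2})$, which proves the claim.

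*Counting.* Each long iteration is immediately preceded by at least

$$J=\Big\lfloor\frac{\ln(\sqrt\kappa/(2Y_0))}{\ln(4/\varepsilon)}\Big\rfloor=\Omega(\ln(\theta\sqrt\kappa))$$

short ones. After $k$ iterations, $|g_1|$ is therefore at least $(\varepsilon/8)^{k/J}(1-O(1/\kappa))^k$ times its initial value. The objective gap is always at least $g_1^2/2$, and initially it equals $g_1^2$. □

For fixed $\varepsilon$, a problem-independent rate thus requires some forcing terms of size $\mathcal O(\kappa^{-1/2})$. The lower bound on the forcing terms in Theorem 2 has the best possible order in $\kappa$.

### 3.3 Comparison of computational complexities

Taking $\varepsilon^{-2}=36(1+\theta^2\kappa)$ in Theorem 1 shows that

$$|\mathscr S|\ge108\,\mu\,(1+\theta^2\kappa)\ln(2p/\delta)$$

samples give a problem-independent R-linear rate with tolerance $\theta$. Theorem 4 shows that $\Omega(\theta^2\kappa)$ samples are necessary, already when $\mu\le7/6$. For bounded $\mu$, and up to the logarithm, the requirement is therefore

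$$|\mathscr S|/\theta^2\gtrsim\kappa.$$

The factor $\kappa$ has to be paid once, and it can be divided in any way between the sample size and the tolerance.

With $\mu=\kappa_1$, it suffices to have either $\tilde{\mathcal O}(\kappa_1)$ samples with $\theta=\kappa^{-1/2}$, or $\tilde{\mathcal O}(\kappa_1\kappa)$ samples with $\theta=1/2$. Here $\tilde{\mathcal O}$ hides $\ln(2p/\delta)$. Theorem 9 of [13] asks for both the larger sample and the smaller tolerance, although its stated conclusion is Q-linear.

A loose tolerance can also increase the total inner work. Fix $\varepsilon\le1/24$ and $\theta$, and consider reducing the objective gap by a factor $\varsigma\le1/2$. In the worst case, Algorithm 1 with CG needs $\Theta(\kappa\ln(1/\varsigma))$ full gradients, and at least that order of Hessian-vector products. Algorithm 2 needs $\mathcal O(\ln(\kappa/\varsigma))$ full gradients. By Theorem 2 and the standard CG estimate [13, Eq. (16)], each of its iterations uses $\mathcal O(\sqrt\kappa\ln(2\kappa))$ Hessian-vector products.

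## 4 Conclusions and open questions

A spectral bound on the Hessian error and a relative bound on the residual each give a contraction, but in different norms. We have shown that CG under uniform sampling can incur the full cost of this mismatch indefinitely, and that the cost is governed by the single quantity $\varepsilon^2\theta^2\kappa$. Requiring the residual threshold to halve at every iteration removes it.

The lower bounds are worst-case statements with unoptimized constants, and they do not say how often the slowdown occurs on data. Theorems 3 and 4 concern unpreconditioned CG started at zero, with unit or backtracking steps. For MINRES, we have located the threshold, but the rate beyond it is only known to lie between the bounds of Theorems 1 and 5. The sharp dependence on $\Lambda$, and the sharp sample size when $\mu$ grows with $\kappa$, also remain open.
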